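\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ens}{\overline{\Psi}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{Depth Collapse in Dropout Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove two depth-collapse theorems for dropout neural networks. Averaging such a network over its random filters gives a deterministic function, its ensemble. Ensembles are known to match any deterministic network, through a construction that keeps the depth and has exponential size. We show that neither the depth nor the exponential size is needed: ensembles of constant depth and polynomial size approximate networks of every depth.

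The first theorem concerns ReLU networks with $\{0,1\}$-valued filters, at any dropout probability. Two hidden layers suffice, and the size is polynomial in $\log(1/\eps)$ for accuracy $\eps$. The theorem also characterizes the functions that ensembles approximate efficiently: they form a real-valued, nonuniform version of the counting class $\#\mathsf P$. The second theorem covers general activation functions and real-valued filters, including Gaussian ones. Three hidden layers suffice for node-dropout and four for dropconnect, at a size that is polynomial in $\Lambda/\eps$ for a $\Lambda$-Lipschitz target.

The collapse is paid for in variance, and we determine the rate of exchange. For $s$-smooth functions of $d$ variables, bounded depth, and a variance budget $V$ that is at least quasipolynomial in $1/\eps$, the optimal size is of exact order $\eps^{-d/(2s)}+\eps^{-d/s}/\log V$. Without a variance budget, two hidden layers attain the order $\eps^{-d/(2s)}$, which no depth can improve.
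\end{abstract}

\noindent\textbf{MSC2020:} 41A25; 68T07; 68Q15.

\section{Introduction}

\subsection{The ensemble of a dropout neural network}

Depth makes neural networks efficient approximators. Some small deep networks can be approximated at bounded depth only with exponentially many nodes \citep{telgarsky}, and the best approximation rates for smooth functions require very deep networks \citep{yarotsky}.

\emph{Dropout} was introduced with another source of efficiency in mind. A network whose edges are multiplied by random filters represents exponentially many networks with shared weights, and the intended predictor is their average \citep{hinton,srivastava}. In this paper we ask how much this average can express. Is an exponentially large ensemble with shared weights more powerful than a single network, and if so, by how much?

Let $\Psi(x,w)$ be a network with input $x$ and parameters $w$, let $f$ be the random vector of filters, and let $\odot$ be the entrywise product. We call
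\[
\ens(x):=\E[\Psi(x,w\odot f)]
\]
the \emph{ensemble} of the network. Monte Carlo dropout \citep{gal} estimates it by averaging $M$ independent passes. For a target $\zeta$, the expectation--variance split of that estimate is
\begin{equation}\label{eq:split}
\E\Bigl[\Bigl(\frac1M\sum_{i=1}^M\Psi(x,w\odot f^i)-\zeta(x)\Bigr)^2\Bigr]
=\bigl(\ens(x)-\zeta(x)\bigr)^2+\frac1M\,\mathbb V[\Psi(x,w\odot f)].
\end{equation}
More passes reduce the second term. The first term depends on the network alone.

\citet{manita} showed that the first term is never an obstruction to universal approximation. By an algebraic identity, a network with $n$ parameters equals the ensemble of a linear combination of $2^n$ filtered subnetworks. Among the limitations of their work, they list the size of this construction and its reliance on $\{0,1\}$-valued filters.

That identity treats the filters as a disturbance to be cancelled. We use them to compute. The filters guess the intermediate values of a deep computation, a shallow network checks the guess, and the expectation sums over all guesses. This leads to a characterization of the expressive power of ensembles (Theorem~\ref{thm:binary}), a collapse theorem for general filters and activation functions (Theorem~\ref{thm:general}), and a sharp trade-off between size and variance (Theorem~\ref{thm:rates}).

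\subsection{Approximation by counting}

Throughout, $\|\cdot\|$ is the supremum norm on $[0,1]^d$, logarithms are binary, $0<\eps\le1/2$, and $\poly$ stands for some fixed polynomial. The \emph{size} of a network is its number of nodes plus its number of edges.

A \emph{system} is a finite list of linear equations with integer coefficients in $n$ variables that range over $\{0,1\}$. Its \emph{length} is $n$ plus the number of bits needed to write it down. If the variables are split into two groups $(y,z)$, the system defines the \emph{counting function}
\[
N(y):=\#\{z:(y,z)\text{ solves the system}\}.
\]
Counting functions of polynomial length are the nonuniform version of the class $\#\mathsf P$ of \citet{valiant79}. They include every nonnegative integer function computed by a small Boolean circuit, as well as sums of exponentially many values of such a function.

\begin{definition}\label{def:count}
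A \emph{counting representation} of $\zeta:[0,1]^d\to[-1,1]$ with \emph{accuracy} $\eps$ and \emph{resolution} $b\ge1$ consists of a counting function $N$ of the binary digits of $y\in\{0,\dots,2^b-1\}^d$ and two numbers $\alpha,\beta\in\R$ such that
\[
|\alpha N(y)+\beta-\zeta(x)|\le\eps
\qquad\text{whenever } |x-2^{-b}y|_\infty\le 2^{1-b}.
\]
\end{definition}

\subsection{Main results 1: Binary filters}

Our first theorem concerns ReLU networks whose filters equal $0$ with probability $p\in(0,1)$ and $1$ otherwise. It holds for node-dropout, with or without dropout on the inputs, and for dropconnect. Constants may depend on $p$.

\begin{theorem}\label{thm:binary}
Let $\zeta:[0,1]^d\to[-1,1]$.
\begin{enumerate}
\item[(i)] Suppose that $\zeta$ has a counting representation with accuracy $\eps$, resolution $b$, $n$ variables and length $\ell$. Then $\|\ens-\zeta\|\le2\eps$ for a ReLU dropout network with two hidden layers and size
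\[
O(n)+\poly\bigl(d,b,\log(1/\eps)\bigr).
\]
Its second hidden layer has twelve nodes, and its parameters are bounded in absolute value by $2^{\poly(\ell,\log(1/\eps))}$.
\item[(ii)] Conversely, suppose that $\|\ens-\zeta\|\le\eps$ for a ReLU dropout network of any depth, with size $S$ and parameters bounded by $2^B$, $B\ge1$. Then $\zeta$ has a counting representation with accuracy $2\eps$ and length $\poly(S,B,\log(1/\eps))$. Here $p=0$ is allowed.
\end{enumerate}
\end{theorem}

Up to polynomial factors, then, ensembles can do exactly what counting can do. Since depth plays no role in part (ii), applying (ii) and then (i) gives the following.

\begin{corollary}\label{cor:collapse}
Let $\Phi:[0,1]^d\to[-1,1]$ be a ReLU network, or the ensemble of a ReLU dropout network, of any depth, with size $S$ and parameters bounded by $2^B$. Then $\|\ens-\Phi\|\le\eps$ for a ReLU dropout network with two hidden layers and size $\poly(S,B,\log(1/\eps))$.
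\end{corollary}

The corollary fails with one hidden layer, and without dropout it fails with any fixed number of hidden layers; see Example~\ref{ex:saw}. Under standard complexity assumptions, two-hidden-layer ensembles are moreover strictly stronger than deterministic networks of unlimited depth (Corollary~\ref{cor:hard}).

\subsection{Main results 2: General filters and activation functions}

The proof of Theorem~\ref{thm:binary} uses exact cancellations between ReLU nodes and exact values of the filters. Neither is available for, say, a $\tanh$ network with Gaussian filters. A different, algebraic argument shows that depth collapses there too.

\begin{assumption}\label{ass}
The filters are copies of a nonconstant real random variable $\xi$ with finite moments $\mu_k=\E[\xi^k]$ of all orders. For node-dropout $\mu_1\ne0$, and for dropconnect $\mu_k\neq0$ for all $k$. The activation function $\sigma$ is locally Lipschitz and grows at most polynomially. For some $a\in\R$, the function
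\[
\sigma_a(t):=\E[\sigma(t+a\xi)]
\]
is infinitely differentiable, and not a polynomial, on some open interval.
\end{assumption}

With $a=0$, the last condition holds for the sigmoid, $\tanh$, softplus, GELU and ELU, whatever the filters. With $a=1$ and Gaussian filters it holds for every nonpolynomial $\sigma$, including the ReLU. Indeed, Gaussian convolution produces analytic functions, is injective on continuous functions of polynomial growth, and maps the polynomials onto themselves. The moment conditions hold for Bernoulli filters and for Gaussian filters with mean one.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold. Suppose that $\zeta$ is $\Lambda$-Lipschitz in the Euclidean norm, $\Lambda\ge1$, and has a counting representation with accuracy $\eps$ and length $\ell$. Then $\|\ens-\zeta\|\le2\eps$ for a dropout network of size $\poly(\ell,\Lambda/\eps)$. It has three hidden layers for node-dropout without dropout on the inputs, and four for dropconnect. The size bound does not depend on $\sigma$ or $\xi$.
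\end{theorem}

By Theorem~\ref{thm:binary}(ii), this applies to every $\Lambda$-Lipschitz function $\Phi$ as in Corollary~\ref{cor:collapse}, and gives size $\poly(S,B,\Lambda/\eps)$.

\subsection{Depth \emph{vs.}\ variance}

These constructions make the first term of \eqref{eq:split} small at the expense of the second. For smooth functions we determine the trade-off up to constant factors.

Fix $d$ and $s>0$, and put $\bar s=\lceil s\rceil-1$. Let $\mathcal H^s$ be the set of functions on $[0,1]^d$ whose partial derivatives of order at most $\bar s$ are bounded by one, and whose partial derivatives of order $\bar s$ are $(s-\bar s)$-H\"older with constant one. In the setting of Theorem~\ref{thm:binary}, consider the networks with at most $L$ hidden layers and variance at most $V$ at every input. Let $S_L(\eps,V)$ be the least size bound under which their ensembles approximate every $\zeta\in\mathcal H^s$ to within $\eps$.

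\begin{theorem}\label{thm:rates}
There is a constant $C_0$ such that the following hold for all sufficiently small $\eps$.
\begin{enumerate}
\item[(i)] Uniformly in $L\ge2$, we have $S_L(\eps,\infty)\asymp\eps^{-d/(2s)}$.
\item[(ii)] For fixed $L\ge3$, uniformly in $V$ with $\log V\ge(\log(1/\eps))^{C_0}$,
\[
S_L(\eps,V)\asymp\eps^{-d/(2s)}+\frac{\eps^{-d/s}}{\log V}.
\]
\item[(iii)] For fixed $L$ and all $V\ge0$, we have $S_L(\eps,V)\gtrsim\eps^{-d/s}/\log((V+2)/\eps)$.
\end{enumerate}
\end{theorem}

For comparison, deterministic ReLU networks of depth $L$ need size at least of order $\eps^{-d/s}/(L\log(1/\eps))$, so they reach the optimal order $\eps^{-d/(2s)}$ only when the depth grows as a power of $1/\eps$ \citep{yarotsky,yz,siegel}. In an ensemble, the logarithm of the variance takes over the role of depth.

\subsection{Related literature}

The ensemble view of dropout goes back to \citet{hinton} and was analyzed by \citet{baldi}. The exact average is usually regarded as intractable, and \citet{bulo} and \citet{ma} proposed ways to bring a deterministic network closer to it.

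\citet{foong} proved that the mean and variance of deep ReLU dropout networks are universal approximators. \citet{manita} proved universality for general activation functions and binary filters, both for the random network and after replacing the filters by their expectations. Their identity is the closest predecessor of our results, and we use it to cancel the filters on the input edges. Recently \citet{yao} showed, for integer $s$, that a \emph{single realization} of a constant-depth dropconnect network can approximate functions in $\mathcal H^s$ at size $\eps^{-\max\{d/s,2\}}$ up to logarithms, and that this exponent is optimal at bounded depth. Theorem~\ref{thm:rates} shows that the ensemble escapes both terms in this exponent. To our knowledge, depth collapse for dropout ensembles has not been observed before.

Several of our tools are classical. That exponential sums of simple expressions simulate general circuits is a principle of \citet{valiant82}. Merging many equations into one is the device behind the hardness of the knapsack problem \citep{karp}. Fourier expansions as a source of ridge functions are familiar from \citet{barron}, and difference quotients of the activation function from \citet{leshno}. We convert products into powers of sums by interpolation and Newton's identities, as in \citet{sw}, and remove noise by the higher-order jackknife \citep{schucany}. Storing many bits in one weight, and counting sign patterns layer by layer, both appear in \citet{bmm}. What we add is a way to make the filters serve as summation variables although the network that checks them is itself filtered, has real inputs, and has constant depth.

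\subsection{Structure of this paper}

Section~\ref{sec:spec} fixes the model. Sections~\ref{sec:binary} and~\ref{sec:general} develop the collapse for binary and for general filters, and Section~\ref{sec:var} treats the variance. Sections~\ref{sec:disc} and~\ref{sec:conc} contain a discussion and the conclusion. The proofs are in the appendices.

\section{Specification of dropout neural networks}\label{sec:spec}

\subsection{Neural networks}

A network with $L$ hidden layers and activation function $\sigma$ is given by
\[
h^{(0)}=x,\qquad h^{(j)}=\sigma\bigl(W^{(j)}h^{(j-1)}+b^{(j)}\bigr)\quad(1\le j\le L),\qquad
\Psi(x,w)=W^{(L+1)}h^{(L)}+b^{(L+1)}\in\R .
\]
Its edges are the nonzero entries of the weight matrices, and its nodes include the inputs and the output. A hidden node without incoming edges has a constant output. The ReLU is $t_+=\max\{t,0\}$. Three ReLU nodes produce the hat function
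\begin{equation}\label{eq:hat}
\phi(t):=(t+1)_+-2t_++(t-1)_+=(1-|t|)_+ .
\end{equation}

\subsection{Dropout neural networks}

Weights are multiplied by filters, and biases are not. We consider three schemes.
\begin{itemize}
\item In \emph{node-dropout}, all edges that leave the same hidden node share one filter, and edges that leave an input are unfiltered.
\item In \emph{node-dropout with dropout on the inputs}, all edges that leave the same input also share one filter.
\item In \emph{dropconnect} \citep{wan}, every edge has its own filter.
\end{itemize}
Distinct filters are independent and identically distributed. For binary filters we write $q=1-p$. A network has \emph{variance at most $V$} if $\mathbb V[\Psi(x,w\odot f)]\le V$ for all $x\in[0,1]^d$. In every scheme, placing networks of equal depth side by side realizes linear combinations of their ensembles.

\subsection{Systems and circuits}

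Let $D_k$ be one plus the largest absolute difference, over $\{0,1\}^n$, between the two sides of the $k$th equation of a system. We call $\Delta=\prod_kD_k$ the \emph{modulus} of the system. A system of length $\ell$ has $\log\Delta\le\poly(\ell)$. In a \emph{system with a list of length $R$}, one equation may take any of $R$ distinct right-hand sides; its $D_k$ is then maximized over these.

Our circuits consist of NAND gates. For $u,v\in\{0,1\}$, the equation
\[
u+v+2z-z'=2
\]
has exactly one solution $(z,z')\in\{0,1\}^2$, and there $z=\mathrm{NAND}(u,v)$. We can therefore \emph{attach} a circuit with $G$ gates to a system. This adds $2G$ variables, multiplies the modulus by $2^{O(G)}$, and preserves the number of solutions. If an attached circuit computes an integer $o\ge0$, we can \emph{weight} each solution by $o$: we add a binary number $v$, attach a comparator, and require $v<o$. We use freely that polynomial-time computations with hardwired constants have circuits of polynomial size.

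\section{Depth collapse for binary filters}\label{sec:binary}

In this section the activation function is the ReLU and the filters are binary.

\subsection{Key representation result}

Put $x_0=1$. A \emph{ridge sum with $n$ variables} is a function
\begin{equation}\label{eq:ridge}
\Gamma(x)=\sum_{y\in\mathcal A}(-1)^{y_1}\,\phi\Bigl(\sum_{i=1}^n y_iw_ix_{j(i)}\Bigr),
\end{equation}
where $\mathcal A\subset\{0,1\}^n$ is the solution set of a system, $w_i\in\R$, and $j(i)\in\{0,\dots,d\}$. It is a one-hidden-layer network that has a short description but may be exponentially wide.

\begin{theorem}\label{thm:ridge}
In each of the three schemes, every ridge sum with $n$ variables equals, on $[0,1]^d$, the ensemble of a network with two hidden layers and size $O(n+d)$. The second hidden layer has six nodes.
\end{theorem}

The first hidden layer has a node for each variable, and the filter of that node plays the role of the variable. The preactivation in the second hidden layer is the argument of $\phi$ in \eqref{eq:ridge} plus a large multiple of an integer that vanishes exactly on $\mathcal A$. Since $\phi$ has compact support, it discards the wrong guesses and evaluates the right ones in a single step.

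The next lemma connects ridge sums to Definition~\ref{def:count}. The Fourier coefficients of a counting function are themselves exponential sums, so they too can be counted.

\begin{lemma}\label{lem:fourier}
Suppose that $\zeta$ has a counting representation $(N,\alpha,\beta)$ with accuracy $\eps$, resolution $b$ and $n$ variables. Then there are ridge sums $\Gamma_1,\Gamma_0$ with
\[
\|\alpha\Gamma_1+\beta\Gamma_0-\zeta\|\le2\eps .
\]
For some $P=\poly(d,b,\log(1/\eps))$, each has at most $n+P$ variables, coefficients $|w_i|\le2^P$, and a modulus at most $2^P$ times that of $N$.
\end{lemma}

Both results, and Theorem~\ref{thm:binary}, are proved in Appendix~\ref{app:binary}.

\subsection{Examples}

\begin{example}[The sawtooth]\label{ex:saw}
Let $\zeta_k(x)=\sum_{t=0}^{2^k-1}\phi(2^{k+1}x-2t-1)$ be the sawtooth with $2^k$ teeth. It is a ReLU network of size and depth $O(k)$, but approximating it at fixed depth requires size exponential in $k$ \citep{telgarsky}. Take node-dropout with $p=1/2$. Let the first hidden layer have one node with output $x$ and $k$ nodes with output $1$, and let the second compute the three terms of $\phi(Z)$, where
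\[
Z=2^{k+1}f_0x-\sum_{i=1}^k2^if_i-1 .
\]
If $f_0=0$ then $\phi(Z)=0$, so $\E[\phi(Z)]=2^{-k-1}\zeta_k(x)$. Hence $\zeta_k$ is exactly the ensemble of a network with $k+4$ hidden nodes. One hidden layer is not enough: in all three schemes, the ensemble of such a network on $[0,1]$ has no more breakpoints than hidden nodes.
\end{example}

\begin{example}[Networks in fixed-point arithmetic]
Suppose that a node computes $h=\lfloor2^{-b}(w\cdot u+c)\rfloor_+$ from integer weights and $b$-bit inputs $u$, and that the rounded value lies in $[-2^b,2^b)$. The equations
\[
w\cdot u+c=2^b(h-h'-1+e)+r,\qquad h+v=(2^b-1)e,\qquad h'+v'=(2^b-1)(1-e)
\]
determine the $b$-bit numbers $h,h',r,v,v'$ and the bit $e$ uniquely. A network of $U$ such nodes therefore needs $O(Ub)$ variables. The term $O(n)$ in Theorem~\ref{thm:binary} is then linear in the number of nodes, whatever the depth and the number of edges.
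\end{example}

\begin{example}[Bayesian prediction]
Let $\theta\in\{0,1\}^m$ encode the weights of a deep ReLU network $\Phi_\theta$ with values in $[-1,1]$. Suppose that a small circuit computes an integer $\pi(\theta)\ge0$ proportional to the posterior probability of $\theta$. Weighting each $\theta$ by $\pi(\theta)$ and by a scaled and rounded value of $1+\Phi_\theta(x)$ gives a counting representation of the posterior mean, with the normalizing constant absorbed in $\alpha$. So the posterior mean of a deep Bayesian network is exponentially close to a two-hidden-layer ensemble of polynomial size.
\end{example}

\subsection{Why a deterministic network cannot always replace the ensemble}

In practice one often predicts with a deterministic substitute for the ensemble, such as the expectation-replacement network $\Psi(\cdot,w\odot\E f)$. Example~\ref{ex:saw} shows that a substitute of bounded depth may have to be exponentially large. Allowing it any depth is unlikely to help.

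\begin{corollary}\label{cor:hard}
Suppose that every two-hidden-layer ensemble with size $S$, parameters bounded by $2^B$ and $\|\ens\|\le2$ is within $\eps$ of a deterministic ReLU network with size at most $P$ and parameters bounded by $2^P$, where $P=\poly(S,B,\log(1/\eps))$. If this holds for all $\eps$, then every function in $\#\mathsf P$ has circuits of polynomial size. If it holds just for $\eps=1/8$, then integer factorization has circuits of polynomial size.
\end{corollary}

\section{Depth collapse for general filters}\label{sec:general}

In this section Assumption~\ref{ass} is in force, and the scheme is node-dropout or dropconnect.

\subsection{Heuristic description of the construction}

A real-valued filter is not a bit. But after multiplication by a suitable polynomial, its law integrates polynomials of bounded degree exactly as a sum over two points does. A sum over guesses thus becomes the expectation of a product of local checks. Such a product is a linear combination of powers $Q^k$, where $Q$ is a sum of local terms. One layer can produce $Q$ and another can raise it to a power.

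The difficulty is that the layer that produces $Q$ is filtered too, so it delivers only a random variable whose conditional mean is $Q$. Suppressing this noise by the law of large numbers would destroy the size bound. However, the $k$th moment of an average of $m$ copies is a polynomial in $1/m$, so its value at $m=\infty$ can be recovered exactly from $m=1,\dots,k$.

\begin{lemma}\label{lem:jack}
Let $k\ge1$, and let $X_1,X_2,\dots$ be independent and identically distributed with finite $k$th moment. Then
\[
(\E X_1)^k=\sum_{m=1}^k\frac{(-1)^{k-m}m^k}{m!\,(k-m)!}\;\E\Bigl[\Bigl(\frac{X_1+\dots+X_m}{m}\Bigr)^k\Bigr].
\]
\end{lemma}

This jackknife identity replaces the sum over all subnetworks in \citet{manita}. It has only $k$ terms and does not depend on the law of the filters.

\subsection{Key algebraic result}

\begin{theorem}\label{thm:algebraic}
Let $G_1,\dots,G_K$ be real polynomials, each involving at most three of the variables $x_1,\dots,x_d,y_1,\dots,y_n$ and of degree at most one in each variable. Put
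\[
F(x)=\sum_{y\in\{0,1\}^n}\prod_{i=1}^KG_i(x,y).
\]
For every $\eta>0$ there is a network with $\|\ens-F\|\le\eta$ and size $\poly(d,n,K)$, independently of $\eta$, $\sigma$ and $\xi$. It has three hidden layers for node-dropout and four for dropconnect.
\end{theorem}

Theorem~\ref{thm:general} follows by taking for $F$ a Bernstein polynomial of the counting function; see Appendix~\ref{app:general}.

\subsection{Gaussian filters \emph{vs.}\ binary filters}

The size in Theorem~\ref{thm:general} is polynomial in the Lipschitz constant, whereas in Example~\ref{ex:saw} it is logarithmic. This reflects a real difference between the two kinds of filters.

\begin{proposition}\label{prop:gauss}
Consider a ReLU node-dropout network on $[0,1]$ with Gaussian filters, of any depth, with $n$ nodes in its first hidden layer and variance at most $V$. If $\|\ens-\zeta_k\|\le1/4$, then
\[
n\bigl(n+\log(V+2)\bigr)\ge c\,2^k ,
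\]
where $c>0$ depends only on the law of the filters.
\end{proposition}

With Gaussian filters, the sawtooth thus needs exponential size or doubly exponential variance.

\section{The price in variance}\label{sec:var}

We return to ReLU networks with binary filters. The network in Example~\ref{ex:saw} has variance $2^{O(k)}$. At bounded depth and polynomial size, an exponential variance cannot be avoided.

\begin{proposition}\label{prop:saw}
If a network with $L$ hidden layers, size $S$ and variance at most $V$ satisfies $\|\ens-\zeta_k\|\le1/4$, then $S^L(V+2)\ge2^k/576$.
\end{proposition}

In our construction, each guessed bit costs a constant factor in variance. To meet a variance budget in Theorem~\ref{thm:rates}, we encode the target in $O(\eps^{-d/s})$ bits, arrange them in rows of length $m$, and let the filters guess just one row.

\begin{lemma}\label{lem:table}
Let $m\le\eps^{-d/s}$ be a power of two. Every $\zeta\in\mathcal H^s$ has a counting representation with accuracy $O(\eps)$ and resolution $O(\log(1/\eps))$, by a system with a list of length $O(\eps^{-d/s}/m)$. Both the number of variables and the logarithm of the modulus are $O(m)+\poly(\log(1/\eps))$.
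\end{lemma}

With a third hidden layer, the list can be stored in the biases and needs no further guesses. The matching lower bound replaces the ensemble by an average over finitely many realizations of the filters, whose number enters only through its logarithm. The proofs are in Appendix~\ref{app:var}.

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:binary} shows that weight sharing hardly restricts what an ensemble can express. Any efficiently computable average of exponentially many deep networks can be rewritten as an average over the subnetworks of one small network with two hidden layers. This remains true with dropout on the inputs, where single realizations are not even universal \citep{foong,manita}.

The results also show where this power lies. By \eqref{eq:split}, an ensemble of size $S$ and variance at most $V$ is within $\eps$ in $L^2([0,1]^d)$ of an average of $\lceil V/\eps^2\rceil$ fixed realizations, which is a deterministic network of the same depth. Ensembles without a small deterministic substitute in $L^2$ therefore have a large ratio $V/\eps^2$. Ordinary dropout training with the squared loss corresponds to $M=1$ in \eqref{eq:split}, and so it penalizes the resource that depth collapse consumes.

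\subsection{Limitations of our results}

Our theorems concern the number of nodes and edges. They do not give fast prediction, since Monte Carlo evaluation of our ensembles may need exponentially many passes. Nor do they say that training finds these networks, or explain why expectation-replacement works for trained networks.

The parameters in Theorem~\ref{thm:binary} are exponentially large and must be exponentially precise. In Theorem~\ref{thm:general} we bound neither the parameters nor the variance, and Assumption~\ref{ass} leaves out some combinations, such as the ReLU with uniform filters. In Theorem~\ref{thm:rates} we prove a matching upper bound only for variance budgets that are at least quasipolynomial in $1/\eps$.

\section{Conclusion}\label{sec:conc}

For ReLU networks with binary filters, the ensembles of polynomial size are characterized by counting, and two hidden layers already give all of their power. Depth also collapses for Lipschitz targets under weak assumptions on the activation function and the filters. On smooth functions the gain over deterministic networks of bounded depth is governed by the logarithm of the variance. It remains open what the exact trade-off is when depth and variance grow together.

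\appendix

\section{Proofs of Section~\ref{sec:binary}}\label{app:binary}

\subsection{Proof of Theorem~\ref{thm:ridge}}

We first show how the filters can be tested against a system. Write $|y|=\sum_iy_i$.

\begin{lemma}\label{lem:test}
Let $\mathcal A$, $w_i$ and $j(i)$ be as in \eqref{eq:ridge}, let $\Delta$ be the modulus, and put $T=1+\sum_i|w_i|$.
\begin{enumerate}
\item[(a)] There is a network with hidden layers of $n$ and $3$ nodes, and $O(n)$ edges, whose ensemble is
\begin{equation}\label{eq:test}
\sum_{y\in\mathcal A}q^{|y|}p^{n-|y|}\;\E\Bigl[\phi\Bigl(\sum_{i=1}^ny_ig_iw_ix_{j(i)}\Bigr)\Bigr].
\end{equation}
Here $g_i$ is the filter on the edge from input $j(i)$ to the $i$th node of the first hidden layer, and $g_i=1$ if there is no such filter.
\item[(b)] For a system with a list of length $R$, the same holds with hidden layers of $n$, $1$ and $3R$ nodes, and $O(n+R)$ edges.
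\end{enumerate}
In both cases the parameters are $O(nT\Delta)$.
\end{lemma}

\begin{proof}
(a) Let $r_k(y)$ be the difference between the two sides of the $k$th equation, and define integers $a_0,\dots,a_n$ by
\[
a\cdot y-a_0:=\sum_kD_1\cdots D_{k-1}\,r_k(y),\qquad a=(a_1,\dots,a_n).
\]
If this sum vanishes, then the first nonzero $r_k(y)$ would be divisible by $D_k$, which is impossible since $|r_k(y)|<D_k$. Hence $\mathcal A=\{y:a\cdot y=a_0\}$. Also $|a\cdot y-a_0|<\Delta$ for all $y$, so $|a_0|<\Delta$ and $|a_i|<2\Delta$.

Since $T>|w_i|$ and $x_{j(i)}\in[0,1]$, there is a sign $s_i\in\{\pm1\}$ such that $s_i(Ta_i+g_iw_ix_{j(i)})\ge0$ for all $x$ and both values of $g_i$. We take this quantity as the preactivation, and hence the output, of node $i$; if $j(i)=0$, then $w_i$ is part of the bias. Connect node $i$ with weight $s_i$ to three nodes with biases $c-Ta_0$, for $c=1,0,-1$. The preactivation of such a node is $Z+c$, where
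\[
Z=T(a\cdot f-a_0)+\sum_if_ig_iw_ix_{j(i)}
\]
and $f=(f_i)$ are the filters on its incoming edges. In dropconnect the three nodes have different vectors $f$, but the law of $Z$ is the same. With output weights $q^{-1}(1,-2,1)$, the ensemble is $\E[\phi(Z)]$ by \eqref{eq:hat}. If $f\notin\mathcal A$, then $|Z|\ge1$ and $\phi(Z)=0$. As $f$ and $g$ are independent, this gives \eqref{eq:test}.

(b) Each right-hand side $\theta$ gives an equation $a\cdot y=a_0^\theta$ with the same vector $a$, and a variable $Z^\theta$ as above. The solution sets of these equations partition $\mathcal A$. Keep the first layer, and connect it with weights $s_i$ to one node with bias $Y_0=T(2n\Delta+1)$, whose preactivation is then always nonnegative. Connect this node with weight one to $3R$ nodes with biases $c-Y_0-Ta_0^\theta\le0$. Such a node outputs $(Z^\theta+c)_+$ if its incoming edge is kept, and zero otherwise. Output weights $q^{-2}(1,-2,1)$ give the ensemble $\sum_\theta\E[\phi(Z^\theta)]$, which is \eqref{eq:test}.
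\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ridge}]
We must remove the filters $g_i$ and the probabilities from \eqref{eq:test}, and insert the signs. Group the indices $i$ with $j(i)\ne0$ into $r\le n$ blocks that share an input filter. For dropconnect the blocks are singletons, and for dropout on the inputs they are the level sets of $j$. For unfiltered inputs there are no blocks and $r=0$.

For fixed $x$ and $v\in\{0,1\}^r$, let $h(v)$ be the sum \eqref{eq:ridge} with $w_i$ replaced by $v_kw_i$ for all $i$ in block $k$. If $g\in\{0,1\}^r$ is a vector of independent filters, then
\begin{equation}\label{eq:mobius}
\Gamma(x)=h(1,\dots,1)=q^{-r}\sum_{v\in\{0,1\}^r}(-p)^{r-|v|}\,\E[h(v\odot g)].
\end{equation}
This is the explicit identity of \citet{manita}. For $r=1$ it reads $h(1)=q^{-1}\bigl(qh(1)+ph(0)-ph(0)\bigr)$, and the general case follows coordinate by coordinate. We let the filters carry out the sum over $v$ as well, by extending the system as follows.
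\begin{enumerate}
\item Add variables $v_1,\dots,v_r$. Attach a circuit with $O(n)$ gates that computes $y_i'=y_iv_k$ for every $i$ in block $k$, and the parity $\chi$ of $y_1+r-|v|$. Move the coefficient $w_i$ and the index $j(i)$ from $y_i$ to $y_i'$. All other new variables get coefficient zero.
\item Add variables $e_k,e_k'$ and equations $e_k+e_k'=v_k$, for $k\le r$.
\item For every variable $z$ except $e_1,\dots,e_r$, add a partner $\bar z$ and the equation $z+\bar z=1$. Let $n'=O(n)$ be the number of pairs.
\end{enumerate}
In \eqref{eq:test}, each pair contributes the factor $pq$. Summing over $e_k$ contributes $p+q=1$ if $v_k=1$, and $p$ if $v_k=0$. So each $(y,v)\in\mathcal A\times\{0,1\}^r$ has total weight $(pq)^{n'}p^{r-|v|}$.

Apply Lemma~\ref{lem:test}(a) twice, with the extra equation $\chi=0$ and with the extra equation $\chi=1$. By \eqref{eq:mobius}, the difference of the two ensembles, multiplied by $q^{-r}(pq)^{-n'}$, equals $\Gamma$.
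\end{proof}

We record two features of this proof. First, the extension multiplies the modulus by $2^{O(n)}$, so
\begin{equation}\label{eq:params}
\text{all parameters are bounded by } 2^{O(n)}\,T\Delta .
\end{equation}
Second, for a system with a list of length $R$ we can use Lemma~\ref{lem:test}(b) instead. This gives three hidden layers, size $O(n+d+R)$, and again \eqref{eq:params}.

\subsection{Proof of Lemma~\ref{lem:fourier}}

\emph{Step 1: a trigonometric approximation.} Let $A$ be the least power of two with $A\ge12d/\eps$, and let $M=2^bA$. We use the Fej\'er kernel
\[
\mathsf F(\theta)=\frac1{2M^2}\sum_{k,k'=0}^{M-1}e^{i\pi(k-k')\theta}
=\frac{\sin^2(\pi M\theta/2)}{2M^2\sin^2(\pi\theta/2)}
\le\frac1{2M^2\dist(\theta,2\Z)^2}.
\]
For $u\in\{0,\dots,2M-1\}$ put $\hat u=(u+\frac12)/M$. For every real $\theta$, the nonnegative numbers $\mathsf F(\theta-\hat u)$ sum to one over $u$, because only the terms with $k=k'$ survive. Those with $\dist(\theta-\hat u,2\Z)>2^{-b}$ sum to at most $\sum_{i\ge A}i^{-2}\le2/A$.

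For $u\in\{0,\dots,2M-1\}^d$, define $y(u)_j=\lfloor2^b\dist(\hat u_j,2\Z)\rfloor$ and $\gamma(u)=\alpha N(y(u))+\beta$. Then $|\gamma(u)|\le2$. If $x\in[0,1]^d$ and $\dist(x_j-\hat u_j,2\Z)\le2^{-b}$ for all $j$, then $|x-2^{-b}y(u)|_\infty\le2^{1-b}$, and so $|\gamma(u)-\zeta(x)|\le\eps$. Therefore
\begin{equation}\label{eq:fejer}
\sum_u\gamma(u)\prod_{j=1}^d\mathsf F(x_j-\hat u_j)
=(2M^2)^{-d}\sum_{u,k,k'}\gamma(u)\cos\bigl(\pi(k-k')\cdot(x-\hat u)\bigr)
\end{equation}
differs from $\zeta(x)$ by at most $\eps+3d\cdot2/A\le3\eps/2$. Here $k,k'\in\{0,\dots,M-1\}^d$. The absolute values of the coefficients on the right sum to at most $2M^d$.

\medskip\noindent
\emph{Step 2: from cosines to hats.} Let $K$ be the least power of two with $K\ge20M^d/\eps$, and let $\tau$ be the least integer with $2^\tau\ge dMK$. For integers $-2^\tau\le t<2^\tau$, a circuit of size $\poly(d,b,\log(1/\eps))$ computes an integer $c(u,k,k',t)$ within one of
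\[
K\cos\bigl(\pi(t/K-(k-k')\cdot\hat u)\bigr),
\]
by reducing the argument modulo $2\pi$ and summing a Taylor series. The numbers $\phi(K(k-k')\cdot x-t)$ are nonnegative, sum to one over these $t$, and vanish unless $|t/K-(k-k')\cdot x|<1/K$. Hence
\[
\Bigl|\cos\bigl(\pi(k-k')\cdot(x-\hat u)\bigr)-\frac1K\sum_tc(u,k,k',t)\,\phi\bigl(K(k-k')\cdot x-t\bigr)\Bigr|\le\frac{\pi+1}K .
\]
Substituting this into \eqref{eq:fejer} costs at most $2M^d(\pi+1)/K\le\eps/2$. The result is $\kappa(\alpha\widetilde\Gamma_1+\beta\widetilde\Gamma_0)$, where $\kappa=K^{-1}(2M^2)^{-d}$,
\[
\widetilde\Gamma_1(x)=\sum_{u,k,k',t}N(y(u))\,c(u,k,k',t)\,\phi\bigl(K(k-k')\cdot x-t\bigr),
\]
and $\widetilde\Gamma_0$ is the same sum without the factor $N(y(u))$.

\medskip\noindent
\emph{Step 3: these are ridge sums.} Take as variables the binary digits of $u,k,k'$ and of $t$, the latter in two's complement. The argument of $\phi$ is then of the form required in \eqref{eq:ridge}. Attach circuits for $y(u)$ and $c$, weight each solution by $|c|$, and let the sign bit of $c$ be the first variable. For $\widetilde\Gamma_1$, also impose the system of $N$ on $(y(u),z)$, with new variables $z$. The bounds on the number of variables, the coefficients and the modulus follow from the construction.

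Finally put $\Gamma_i=\kappa\widetilde\Gamma_i$. Here, and in the statement of the lemma, ridge sums are taken up to a constant factor in $(0,1]$. Such a factor is absorbed in the output weights, so it affects neither Theorem~\ref{thm:ridge} nor \eqref{eq:params}. The proof applies unchanged to a system with a list. \qed

\subsection{Proof of Theorem~\ref{thm:binary}}

(i) Apply Theorem~\ref{thm:ridge} to the two ridge sums of Lemma~\ref{lem:fourier}, and combine the networks with coefficients $\alpha$ and $\beta$. This gives the stated error and size. If $N$ is constant, we may take $\alpha=0$ and $|\beta|\le2$. Otherwise $|\alpha N+\beta|\le2$ forces $|\alpha|\le4$ and $|\beta|\le2+2^{n+2}$. Since $db\le n\le\ell$, the bound on the parameters follows from \eqref{eq:params}.

\medskip\noindent
(ii) By induction over the layers, there is an integer $\Lambda=2^{\poly(S,B)}$ with the following properties for every realization of the filters. The output is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $x$ for $|\cdot|_\infty$. Moreover, changing each parameter by at most $\eta\le1$ changes the output by at most $\Lambda\eta$.

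Let $b$ be the least integer with $(2\Lambda S+2\Lambda+1)2^{-b}\le\eps$. Replacing $q$ by a nearest multiple of $2^{-b}$ changes the ensemble by at most $2\Lambda S2^{-b}$. The filters can then be generated by comparators from a uniform string $z\in\{0,1\}^{Sb}$; write $f(z)$ for the result. With rounded parameters hardwired, a circuit of size $\poly(S,B,b)$ computes an integer $o(y,z)\ge0$ such that
\[
\bigl|2^{-b}o(y,z)-\Lambda-\Psi(2^{-b}y,w\odot f(z))\bigr|\le2^{-b}.
\]
Then $N(y)=\sum_zo(y,z)$ is a counting function of polynomial length. Take $\alpha=2^{-b-Sb}$ and $\beta=-\Lambda$. If $|x-2^{-b}y|_\infty\le2^{1-b}$, then $|\alpha N(y)+\beta-\ens(x)|\le(2\Lambda S+1+2\Lambda)2^{-b}\le\eps$. \qed

\subsection{Proof of Corollary~\ref{cor:hard}}

Let $N:\{0,1\}^d\to\{0,\dots,A\}$ be a counting function, with length and $\log A$ polynomial in $d$. Let $[x]$ be a vertex of the cube nearest to $x$, with ties rounded up, and put
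\[
\zeta(x)=A^{-1}N([x])\,\min_j|2x_j-1| .
\]
This function vanishes wherever $[x]$ jumps, so it is $2$-Lipschitz for $|\cdot|_\infty$. It equals $N/A$ at the vertices, and $y\mapsto2^bA\,\zeta(2^{-b}y)$ is a counting function. Theorem~\ref{thm:binary}(i) gives an ensemble of polynomial size within $1/(8A)$ of $\zeta$. The hypothesis with $\eps=1/(8A)$ then gives a deterministic network within $1/(4A)$ of $\zeta$. Evaluating it at a vertex to polynomially many bits, multiplying by $A$, and rounding computes $N$ with a circuit of polynomial size. This proves the first claim.

For the second, let the input consist of an integer and an index $i$. Let $N$ count the sorted prime factorizations of the integer, in a fixed encoding, whose $i$th bit is one. Primality can be tested in polynomial time \citep{aks}, so $N$ has polynomial length, and by unique factorization we can take $A=1$. \qed

\section{Proofs of Section~\ref{sec:general}}\label{app:general}

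\subsection{Proof of Lemma~\ref{lem:jack}}

Expand the power and group the index tuples by the partition $\pi$ of $\{1,\dots,k\}$ that they induce:
\[
\E\Bigl[\Bigl(\frac{X_1+\dots+X_m}m\Bigr)^k\Bigr]
=\sum_\pi\frac{m(m-1)\cdots(m-|\pi|+1)}{m^k}\prod_{I\in\pi}\E[X_1^{|I|}].
\]
This is a polynomial in $1/m$ of degree less than $k$. Only the partition into singletons contributes to its constant term, which is therefore $(\E X_1)^k$. Lagrange interpolation at $1,1/2,\dots,1/k$ recovers the constant term with coefficients $\prod_{j\le k,\,j\ne m}m/(m-j)$, and these are the stated ones. \qed

\subsection{Proof of Theorem~\ref{thm:algebraic}}

We say that functions $g_h$ converge \emph{tamely} to $g$ as $h\downarrow0$ if they converge locally uniformly and obey a common polynomial bound. Sums, products and linear substitutions preserve tame convergence. If $U_x$ are random vectors whose moments are bounded uniformly in $x$, then tame convergence implies $\E[g_h(U_x)]\to\E[g(U_x)]$ uniformly in $x$, as one sees by truncating $U_x$. Under Assumption~\ref{ass}, all node values of a fixed network have such moments.

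\begin{lemma}\label{lem:monomial}
\begin{enumerate}
\item[(a)] For every $r\ge0$, the function $t^r$ is a tame limit of linear combinations of $r+1$ functions of the form $\sigma_a(wt+c)$.
\item[(b)] There is a point $c_0$ with $\sigma'(c_0)\ne0$ such that $\iota_h(t):=\bigl(\sigma(c_0+ht)-\sigma(c_0)\bigr)/\bigl(h\sigma'(c_0)\bigr)$ converges tamely to $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $c$ in the interval of Assumption~\ref{ass} with $\sigma_a^{(r)}(c)\ne0$, and for $0<h\le1$ consider
\[
\frac1{h^r\sigma_a^{(r)}(c)}\sum_{i=0}^r(-1)^{r-i}\binom ri\sigma_a(c+iht).
\]
Fix a small $\delta>0$. If $|ht|\le\delta$, this equals $t^r\sigma_a^{(r)}(c')/\sigma_a^{(r)}(c)$ for some $c'$ with $|c'-c|\le r|ht|$. If $|ht|>\delta$, then $1/h<|t|/\delta$, and the polynomial growth of $\sigma_a$ gives a polynomial bound that does not depend on $h$.

(b) A nonconstant locally Lipschitz function has a nonzero derivative at some point. The same case distinction gives the polynomial bound.
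\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algebraic}]
We build the network from the input upward. Each approximation is made after the earlier layers have been fixed, and its accuracy does not affect the size.

\medskip\noindent
\emph{Step 1: sources and carriers.} We construct a vector $u$ of independent random variables. For node-dropout they are filtered outputs of nodes in the first hidden layer. For dropconnect they are outputs of nodes in the second hidden layer, each with its own parent in the first. Fix $c_1$ with $\sigma(c_1)\ne0$. A \emph{constant node} has bias $c_1$ and no incoming edges.

For each variable $y_v$ we make a \emph{source} $u_v$, which is nonconstant and does not depend on $x$. For node-dropout take $u_v=\xi\sigma(c_1)$. For dropconnect a constant parent gives $u_v=\sigma(w\xi+c)$, and we choose $w,c$ to send two points of the support of $\xi$ to points where $\sigma$ takes different values. Let $Y_v$ be an affine function of $u_v$ whose support contains $0$ and $1$.

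For each pair $(i,j)$ such that $G_i$ involves $x_j$, we make a \emph{carrier} $u_{ij}$ and an affine function $X_{ij}$ of it such that $\E X_{ij}$ is uniformly as close to $x_j$ as we wish. For node-dropout take $u_{ij}=\xi\sigma(c_0+hx_j)$; an affine function of its mean is $\iota_h(x_j)$. For dropconnect take $u_{ij}=\sigma(c_0+h'\xi'z)$ with parent $z=\sigma(c_0+h\xi x_j)$. Then $\iota_{h'}(\xi'z)$ is affine in $u_{ij}$, and its mean tends to $\mu_1\E z$ as $h'\downarrow0$. In turn $\E[\iota_h(\xi x_j)]$ is affine in $\E z$, and tends to $\mu_1x_j$ as $h\downarrow0$. So we choose first $h$ and then $h'$ small.

\medskip\noindent
\emph{Step 2: the sum becomes an expectation.} On polynomials $P$ of degree at most $K$, the functional $P\mapsto P(0)+P(1)$ vanishes whenever $P(Y_v)=0$ almost surely. By the Riesz representation theorem, there is a polynomial $\varrho_v$ of degree at most $K$ with
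\[
\E[\varrho_v(Y_v)P(Y_v)]=P(0)+P(1)\qquad\text{whenever }\deg P\le K .
\]
In $G_i$ substitute $Y_v$ for $y_v$ and $X_{ij}$ for $x_j$. The product of the $G_i$ has degree at most $K$ in each $Y_v$ and at most one in each $X_{ij}$. By independence,
\[
\E\Bigl[\prod_{v=1}^n\varrho_v(Y_v)\prod_{i=1}^KG_i\bigl((X_{ij})_j,Y\bigr)\Bigr]
=\sum_{y\in\{0,1\}^n}\prod_{i=1}^KG_i\bigl((\E X_{ij})_j,y\bigr).
\]
Fix the carriers so that the right-hand side is within $\eta/2$ of $F$. The left-hand side has the form $\E[\prod_{i=1}^JH_i(u)]$, where $J=n+K$ and each $H_i$ is a polynomial of degree at most $K+3$ in at most three coordinates of $u$.

\medskip\noindent
\emph{Step 3: the product becomes a sum of powers.} Let $\lambda(z)=\sum_{r=1}^J(-1)^{r-1}z^r/r$ be the truncated series of $\ln(1+z)$. As polynomials in $t$,
\[
\prod_{i=1}^J(1+tH_i)\equiv\sum_{k=0}^J\frac1{k!}\Bigl(\sum_{i=1}^J\lambda(tH_i)\Bigr)^k\pmod{t^{J+1}} .
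\]
So $\prod_iH_i$ is the coefficient of $t^J$ on the right, and the term $k=0$ does not contribute to it. The right-hand side has degree at most $J^2$ in $t$. By interpolation at distinct points $t_0,\dots,t_{J^2}$, the product $\prod_iH_i$ is a linear combination of the powers
\[
Q_l^k,\qquad Q_l=\sum_{i=1}^J\lambda(t_lH_i),\qquad 0\le l\le J^2,\quad 1\le k\le J,
\]
with coefficients that depend only on $J$. It thus suffices to approximate $\E[Q(u)^k]$ arbitrarily well at size $\poly(J)$, where $k\le J$ and $Q$ is a sum of $J$ polynomials, each of degree at most $D=J(K+3)$ in at most three coordinates.

\medskip\noindent
\emph{Step 4: a layer with conditional mean close to $Q$.} Consider a node in the next layer that reads a vector $u'$ of at most three coordinates of $u$. Let it also read a constant node of its own with weight $a/\sigma(c_1)$, which adds an independent term $a\xi$ to its preactivation. Given $u$, its expected output is
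\[
\sigma_a(w\cdot u'+c)\quad\text{for node-dropout},\qquad
\E_g\bigl[\sigma_a(w\cdot(g\odot u')+c)\bigr]\quad\text{for dropconnect},
\]
where $g$ is the vector of edge filters. By Lemma~\ref{lem:monomial}(a), linear combinations of $r+1$ such functions converge tamely to $(w\cdot u')^r$ and to $\E_g[(w\cdot(g\odot u'))^r]$, respectively.

The powers $(w\cdot u')^r$ with $r\le D$ span the polynomials of degree at most $D$ in $u'$, a space of dimension at most $(D+1)^3$. Averaging over $g$ multiplies each monomial by a nonzero product of moments, so the averaged powers span the same space.

Hence there is a \emph{block} of at most $J(D+1)^4$ such nodes, with outgoing weights, that has the following property. The sum $X$ of its weighted and filtered outputs has conditional mean $\E[X\mid u]=\widetilde Q(u)$, where $\widetilde Q$ can be made to tend tamely to $Q$. The outgoing filters contribute a factor $\mu_1$, which we absorb in the weights. Fix the block so that $\E[\widetilde Q(u)^k]$ is uniformly as close to $\E[Q(u)^k]$ as required.

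\medskip\noindent
\emph{Step 5: the last hidden layer.} Take $k$ copies of the block. They read the same vector $u$, but have their own constant nodes. Given $u$, their sums $X_1,\dots,X_k$ are independent and identically distributed. Put $Z_m=(X_1+\dots+X_m)/m$. Lemma~\ref{lem:jack}, applied conditionally on $u$, expresses $\E[\widetilde Q(u)^k]$ exactly as a linear combination of $\E[Z_m^k]$ for $m\le k$.

A node in the next layer that reads $m$ blocks and a constant node of its own can be given expected output $\E[\sigma_a(wZ_m+c)]$, for any $w$ and $c$. By Lemma~\ref{lem:monomial}(a), a linear combination of $k+1$ such expected outputs approximates $\E[Z_m^k]$ uniformly in $x$, as well as we wish. Dividing the output weights by $\mu_1$ turns it into an ensemble.

We have added two hidden layers to those of Step 1. Apart from the $d$ inputs, the size is polynomial in $J$.
\end{proof}

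\subsection{Proof of Theorem~\ref{thm:general}}

Let $D=\lceil d\Lambda^2/\eps^2\rceil$. For $\omega\in\{0,1\}^{d\times D}$, let $\bar\omega\in[0,1]^d$ be the vector of row averages, and put $y(\omega)_j=\min\{\lfloor2^b\bar\omega_j\rfloor,2^b-1\}$. Define
\[
F(x)=\sum_\omega N(y(\omega))\prod_{j=1}^d\prod_{l=1}^D\bigl(\omega_{jl}x_j+(1-\omega_{jl})(1-x_j)\bigr).
\]
The products form a probability distribution on $\omega$, under which $\bar\omega$ has mean squared distance at most $d/(4D)$ from $x$. Since $|\alpha N(y(\omega))+\beta-\zeta(\bar\omega)|\le\eps$, we get
\[
\|\alpha F+\beta-\zeta\|\le\eps+\Lambda\sqrt{d/(4D)}\le3\eps/2 .
\]
A circuit of size $\poly(\ell,D)$ decides whether $(y(\omega),z)$ solves the system. Introduce one variable for each gate. The indicator that a gate is evaluated correctly is a polynomial in at most three variables, of degree at most one in each, and so is the indicator that the circuit accepts. Summing the product of these indicators over $z$ and the gate variables gives $N(y(\omega))$. Thus $F$ has the form required in Theorem~\ref{thm:algebraic}. Apply that theorem with $|\alpha|\eta\le\eps/2$, multiply the output by $\alpha$, and add $\beta$ to the output bias. \qed

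\subsection{Proof of Proposition~\ref{prop:gauss}}

Put $r=1/(2n+2)$. There is an interval $(x_*-r,x_*+r)\subset[0,1]$ on which each first-layer output $h_i$ is either zero, or affine and positive. Discard the nodes of the first kind, and write $h_i(x)=h_i(x_*)\theta_i(x)$ for the others. By positivity, the affine function $\theta_i$ satisfies $|\theta_i(z)-1|\le|z-x_*|/r$ for all complex $z$.

Let $G(u)$ be the expected output of the network when the filtered output of node $i$ is set to $u_ih_i(x_*)$. Let $\gamma$ be the density of the filters and $\tau^2$ their variance. On the interval, a change of variables gives
\begin{equation}\label{eq:likelihood}
\ens(x)=\E\Bigl[G\bigl((\xi_i)_i\bigr)\prod_i\mathcal L(\theta_i(x),\xi_i)\Bigr],
\qquad \mathcal L(\theta,u)=\frac{\gamma(u/\theta)}{\theta\,\gamma(u)} .
\end{equation}
For complex $\theta$ with $|\theta-1|\le1/10$, the function $\mathcal L$ is holomorphic in $\theta$, and $\operatorname{Re}\theta^{-2}\ge3/4$. Hence
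\[
\sup_{|\theta-1|\le1/10}|\mathcal L(\theta,u)|^2\,\gamma(u)\le C\exp\bigl(-u^2/(4\tau^2)+C|u|\bigr),
\]
which is integrable. Also $\E[G((\xi_i)_i)^2]\le\E[\Psi(x_*,w\odot f)^2]\le V+2$. By the Cauchy--Schwarz inequality and dominated convergence, \eqref{eq:likelihood} extends holomorphically to the disc $|z-x_*|<r/10$, where it is bounded by $C^n\sqrt{V+2}$.

By Cauchy's estimates, a Taylor polynomial $P$ of degree $O(n+\log(V+2))$ is within $1/8$ of $\ens$ for $|x-x_*|\le r/20$. There it is within $3/8$ of $\zeta_k$. So $P-1/2$ alternates in sign at the multiples of $2^{-k-1}$ in an interval of length $r/10$, and $\deg P\ge2^{k+1}r/10-2$. Comparing the two bounds on the degree proves the claim. \qed

\section{Proofs of Section~\ref{sec:var}}\label{app:var}

\subsection{Proof of Proposition~\ref{prop:saw}}

Let $\chi=\zeta_k-1/2$. Then $\int_0^1\chi\zeta_k=1/12$ and $\int_0^1|\chi|=1/4$, so $\int_0^1\chi\ens\ge1/48$. On each tooth, $\chi$ is symmetric with mean zero, and hence orthogonal to affine functions. A layer with $m$ nodes multiplies the number of affine pieces by at most $m+1$, so a realization of the network is affine on all but at most $S^L$ teeth. By the Cauchy--Schwarz inequality on those teeth,
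\[
\frac1{48}\le\E\int_0^1\chi(x)\Psi(x,w\odot f)\,dx\le\frac12\bigl(S^L2^{-k}\bigr)^{1/2}(V+2)^{1/2}.
\]
Squaring gives the claim. \qed

\subsection{Proof of Lemma~\ref{lem:table}}

Constants depend on $d$ and $s$, and we may assume that $\eps$ is a power of two. Let $J$ be the least integer with $2^{-Js}\le\eps$. For a dyadic cube $Q=2^{-j}(k+[0,1)^d)$ with $j\le J$, let $P_Q$ be the Taylor polynomial of $\zeta$ of degree $\bar s$ at $2^{-j}k$. Then $|\zeta-P_Q|\le C2^{-js}$ on $Q$. Let $Q'$ be the parent of $Q$, with $P_{Q'}=0$ if $j=0$. By equivalence of norms on polynomials of degree $\bar s$,
\[
P_Q(x)-P_{Q'}(x)=\sum_{|\nu|\le\bar s}c_{Q,\nu}(2^jx-k)^\nu,\qquad|c_{Q,\nu}|\le C2^{-js}.
\]
Summing these differences over the cubes that contain $x\in[0,1)^d$ gives $\zeta(x)$ up to $O(\eps)$.

Round $c_{Q,\nu}$ to an integer multiple of $\eps2^{j-J}$. This adds an error $O(\eps\sum_{j\le J}2^{j-J})=O(\eps)$. Write each integer as the difference of two binary numbers with $O(J-j+1)$ digits. The total number of digits is
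\[
H=O\Bigl(\sum_{j\le J}2^{jd}(J-j+1)\Bigr)=O(\eps^{-d/s}).
\]
List them level by level as $\omega_0,\dots,\omega_{H-1}$. Then $\zeta$ is within $O(\eps)$ of $\sum_i\omega_i\psi_i$ on $[0,1)^d$. Here $\psi_i$ does not depend on $\zeta$: it is a signed power of two times $(2^jx-k)^\nu\mathbf 1_Q(x)$. Pad the list with zeros to $R=\lceil H/m\rceil$ rows of length $m$, and put $\psi_i=0$ for $i\ge H$.

Choose $b=O(\log(1/\eps))$ so that $\zeta$ varies by at most $\eps$ over distances $2^{1-b}$. For some $B=O(\log(1/\eps))$, every $2^B\psi_i(2^{-b}y)$ is an integer of absolute value at most $2^{2B}$. A circuit of size $\poly(\log(1/\eps))$ computes it from $(i,y)$, since $i$ can be decoded with the $J+1$ hardwired level offsets and integer division.

As variables, take the digits of $y$, the digits of a row index $a$ and of a column index $c<m$, and bits $z_0,\dots,z_{m-1}$. Impose the list constraint
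\[
2^ma+\sum_{l<m}2^lz_l\in\Bigl\{2^ma'+\sum_{l<m}2^l\omega_{a'm+l}\;:\;0\le a'<R\Bigr\}.
\]
It holds exactly when $a<R$ and $z$ is row $a$. Attach a multiplexer with $O(m)$ gates that computes $z_c$, and weight each solution by $2^{2B}+z_c2^B\psi_{am+c}(2^{-b}y)$. The counting function is
\[
N(y)=Rm\,2^{2B}+2^B\sum_i\omega_i\psi_i(2^{-b}y),
\]
so we take $\alpha=2^{-B}$ and $\beta=-Rm2^B$. The list constraint contributes a factor $O(2^mR)$ to the modulus, and each other equation contributes a constant factor. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

\emph{Upper bound in (i).} Apply Lemma~\ref{lem:table} with $m\asymp\eps^{-d/(2s)}$, so that the list $\theta_1,\dots,\theta_R$ has length $O(m)$. Add variables $e_1,\dots,e_R$ with $\sum_ae_a=1$, and replace the list by the single right-hand side $\sum_a\theta_ae_a$. This is an ordinary system with $O(m)$ variables and the same counting function. Theorem~\ref{thm:binary}(i) gives two hidden layers, size $O(\eps^{-d/(2s)})$ and error $O(\eps)$. Here and below, rescaling $\eps$ by a constant makes the error at most $\eps$.

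\medskip\noindent
\emph{Upper bound in (ii).} Apply Lemma~\ref{lem:table}, Lemma~\ref{lem:fourier}, and the version of Theorem~\ref{thm:ridge} for lists that follows \eqref{eq:params}. This gives three hidden layers, error $O(\eps)$, and size
\[
O\bigl(m+\eps^{-d/s}/m\bigr)+\poly(\log(1/\eps)).
\]
By \eqref{eq:params}, all parameters are at most $2^{O(m)+\poly(\log(1/\eps))}$. Since the depth is bounded, the same holds for the output under every realization of the filters. So the logarithm of the variance is at most $C_1\bigl(m+(\log(1/\eps))^{C_2}\bigr)$ for some constants $C_1,C_2$. Take $C_0=C_2+1$, and let $m$ be the largest power of two not exceeding $\min\{\eps^{-d/(2s)},\log V/(2C_1)\}$. For small $\eps$ the variance is then at most $V$, and the size is as claimed.

\medskip\noindent
\emph{Lower bounds.} Using disjoint smooth bumps of height $2\eps$ and width $C\eps^{1/s}$, we find $n\asymp\eps^{-d/s}$ points at which functions in $\mathcal H^s$ take every pattern of values in $\{\pm2\eps\}^n$. Suppose that ensembles of size at most $S$ approximate all these functions to within $\eps$. They then realize all $2^n$ sign patterns, with margin $\eps$.

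There are at most $(2S)^{4S}$ architectures of size at most $S$, each with at most $S$ parameters and at most $S$ filters. We use the bound of \citet{warren} in the form given by \citet{gj}: $P\ge S$ polynomials of degree at most $D$ in $S$ real variables have at most $(8eDP/S)^S$ sign vectors in $\{-1,0,1\}^P$. In particular, for every $P\ge1$ they have at most $(22DP)^S$ sign vectors.

For (i), fix an architecture of any depth. For each point, each realization of the filters, and each declaration of the nodes as active or inactive, every preactivation is a polynomial of degree at most $S$ in the parameters. There are at most $nS4^S$ such polynomials, and their signs determine all true activation patterns. Once these signs are fixed, the $n$ values of the ensemble are fixed polynomials of degree at most $S$. Hence
\[
2^n\le(2S)^{4S}\,(22nS^24^S)^S\,(22nS)^S .
\]
This gives $n\le CS(S+\log n)$, and so $S\gtrsim\sqrt n\asymp\eps^{-d/(2s)}$.

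For (iii), let $M=\lceil2n(V+1)/\eps^2\rceil$. By Chebyshev's inequality and a union bound, the average of $M$ independent realizations has the correct sign at all $n$ points with probability at least $1/2$. For each architecture, some fixed $M$-tuple of realizations is therefore correct for at least half of the patterns served by that architecture. Fix this tuple. Given the signs of the preactivations in the earlier layers, for all $nM$ pairs of a point and a realization, the preactivations in the next layer are polynomials of degree at most $L+1$ in the parameters. After the last hidden layer, so are the $n$ averaged outputs. Counting sign vectors layer by layer gives
\[
2^n\le2\,(2S)^{4S}\,\bigl(22(L+1)nMS\bigr)^{S(L+1)} .
\]
If $S\le n$, this yields $n\le CS\log((V+2)/\eps)$, and if $S>n$ there is nothing to prove. This shows (iii). The lower bound in (ii) follows from (i) and (iii). \qed

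\end{document}
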